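# Counting and Sampling Fair Diverse Sets under Narrow Quotas with a Polylogarithmic Loss in Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair max-min diversification we are given $n$ points of $m$ colors in a metric space, and we select $k$ far-apart points subject to a lower and an upper bound for each color. Known approximation algorithms find one such set. We ask whether these sets can be counted, and whether one can be drawn by a lottery with as much entropy as the uniform one.

We answer both questions, with relaxed separation, when the two bounds of every color differ by at most one. This includes exact quotas and the rule "at most one per color". Let $N(\gamma)$ be the number of fair sets with all pairwise distances at least $\gamma$. In randomized polynomial time we compute a number between $e^{-\epsilon}N(\gamma)$ and $e^{\epsilon}N(\alpha\gamma)$, where $1/\alpha=O(\log^4(\max(m,k)\log n/\epsilon))$. We also sample fair sets of diversity at least $\alpha\gamma$ with Shannon entropy at least $\ln N(\gamma)-\epsilon$.

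The algorithm clusters the space without deleting boundary points, samples assignments of colors to clusters, and repairs the pairs that are too close. We show that the entropy lost in the repair is matched by the entropy that a coarser clustering rules out.

## 1 Introduction

Many selection tasks ask for items that are dissimilar and that represent given groups. Examples are placing facilities with at most one per state, and forming a committee with one member per department [2, 9].

Formally, let $(V,d)$ be a metric space whose $n$ points are partitioned into colors $V_1,\dots,V_m$. A set $S$ is *fair* if $|S|=k$ and $\ell_i\le |S\cap V_i|\le u_i$ for all $i$. It is *$\gamma$-diverse* if any two of its points are at distance at least $\gamma$. Fair max-min diversification (FMMD) [16, 22] asks for a fair set that is $\gamma$-diverse for the largest possible $\gamma$.

Adriaens and Tatti [2] approximate FMMD with a random decomposition. They delete boundary points, called *guards*, so that the clusters are well separated, and then assign colors to clusters by a maximum flow.

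**Counting the solutions.** With one representative per color, the assignments of such a decomposition are bipartite matchings. These can be approximately counted and sampled [10]. This suggests asking a decomposition for more than one solution. The count tells how much freedom the constraints leave. A lottery is needed when the items are people, and the outcome should not be fixed by the tie-breaking of an algorithm.

**Problem 1.** Let $N(\gamma)$ be the number of $\gamma$-diverse fair sets. For a ratio $\alpha\le1$, compute a number between $N(\gamma)$ and $N(\alpha\gamma)$, and sample an $\alpha\gamma$-diverse fair set with entropy at least $\ln N(\gamma)$.

Deleting guards loses too many solutions for this purpose. Take $m$ far-apart paths, one per color, each with $\lceil2/\alpha\rceil+1$ points at spacing $\alpha\gamma/2$. To obtain clusters of diameter below $\gamma$ that are $\alpha\gamma$ apart, we must delete a point from every path. Only an $e^{-\Omega(\alpha m)}$ fraction of the solutions survives.

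**Results.** We call the quotas *narrow* if $u_i\le \ell_i+1$ for every $i$. Exact quotas are narrow, and so are the quotas in all three motivating applications of [2]. Write $m'=\max(m,k)$.

**Theorem 1.** *Assume narrow quotas, and let $\gamma>0$ and $0<\epsilon\le1$. For a ratio*
$$\alpha=\Omega\left(1/\log^4(m'\log n/\epsilon)\right),$$
*there is a randomized algorithm, polynomial in the input size and $1/\epsilon$, that with probability at least $3/4$ returns*

1. *a number $\hat N$ with $e^{-\epsilon}N(\gamma)\le\hat N\le e^{\epsilon}N(\alpha\gamma)$, and*
2. *if $N(\gamma)>0$, a sampler with polynomial expected running time whose output is always fair and $\alpha\gamma$-diverse, and has Shannon entropy at least $\ln N(\gamma)-\epsilon$.*

The error is $\epsilon$ in total, however many representatives there are. Both relaxations are needed. No $\alpha>1/2$ is possible unless $\mathbf{NP}\subseteq\mathbf{BPP}$, by the hardness of the uncolored problem [17]. Moreover, if the space consists of tiny, far-apart clusters, then $N(\gamma)=N(\alpha\gamma)$ can be the permanent of any 0/1 matrix, so $\epsilon=0$ is #P-hard.

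Table 1 compares the result with earlier ones. Running the sampler after the pruning step of [2], which leaves $O(km)$ points, also finds a single solution with ratio $\Omega(1/\log^4m')$ under narrow quotas. The best published polynomial-time ratio for that easier task is nearly inverse-linear in $m$.

**Table 1.** Guarantees in general metrics. The result of [2] allows all quotas, ours allows narrow quotas, and the others are stated for exact quotas.

| Paper | Output | Ratio | Time |
|---|---|---|---|
| [1] | one solution | $1/((m+1)(1+\epsilon))$ | polynomial |
| [2] | one solution | $\sqrt{\log m'}/(3m')$ | polynomial |
| [3] | one solution | $1/4$ | polynomial for fixed $m$ |
| [14] | one solution | $1/4$ | $2^{O(k)}n^{O(1)}$ |
| [14] | optimal value only | $1/4$ | polynomial |
| Theorem 1 | count and lottery | $\Omega(1/\log^4(m'\log n/\epsilon))$ | polynomial |

**Techniques.** We keep the guards as singleton clusters. No solution is lost, but a random assignment may now contain close pairs. We remove these by drawing logarithmically many assignments and exchanging points among them. This costs a logarithmic amount of entropy for each close pair that actually occurs.

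We then show that close pairs also certify overcounting. If they are frequent, then some coarser partition, which still admits every $\gamma$-diverse solution, has much lower entropy. The decrease is as large as the cost of the repair, so the upper bound on $N(\gamma)$ meets the lower bound on $N(\alpha\gamma)$.

## 2 Related Work

**Fair diversification.** Moumoulidou et al. [16] introduced the problem with exact quotas, and Wang et al. [22] introduced ranges. We use the linear relaxation of Addanki et al. [1], and the idea from [16] of clustering a locally sparse set by its connected components. Recent papers obtain constant ratios by local search, in time that is not polynomial when $m$ and $k$ both grow [3, 13, 14]. Mestre et al. [14] also show that the relaxation has integrality gap 4. Hence, for merely telling $N(\gamma)>0$ from $N(\alpha\gamma)=0$, their ratio is better than ours. We know of no earlier work on Problem 1.

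**Counting and lotteries.** Theorem 1 both uses and extends the permanent approximation of Jerrum, Sinclair and Vigoda [10]. Chen and Liu [7] approximately count the common bases of two matroids, but diverse sets do not form a matroid. Without relaxed separation they are the independent sets of an arbitrary graph, which are hard to count approximately even for bounded degrees [19]. Maximum entropy is used as an objective for panel selection by de Azevedo and Gölz [5].

**Borrowed tools.** Asadpour and Saberi [4] round fractional matchings by maximum entropy. Wainwright et al. [21] bound a partition function by tractable models with common marginals. Our repair is the alternating-path proof of Kőnig's edge-coloring theorem [11], analyzed by an encoding argument in the spirit of Moser [15]. The choice of a layer in Proposition 4 is a region-growing argument [12] applied to entropy.

## 3 Algorithm

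The algorithm maintains a fractional solution $x$ and repeats three steps:

1. It builds partitions of $V$ from $x$.
2. It estimates how much entropy remains after random assignments are repaired.
3. It uses the partition of lowest entropy to update $x$.

Until the end of Section 3.5 we assume $\ell_i=u_i=1$, and we call fair sets *transversals*. Distinct points may be at distance zero. We may assume $m\ge2$ and $n\ge3$. Entropy $H$ is measured in nats, $B(v,t)=\{u: d(u,v)<t\}$, and $x(U)=\sum_{v\in U}x_v$.

Put $\eta=\epsilon/10$ and $\Lambda=\lceil m\ln n\rceil\ge3$, so that there are at most $e^\Lambda$ transversals. Our parameters are
$$\lambda=\lceil\ln(\Lambda/\eta)\rceil,\qquad L=4\lambda,\qquad D=72\lambda,\qquad J=36\lambda^2,$$
and our distance scales are
$$R=\frac\gamma8,\qquad \rho=\frac{R}{20DJ},\qquad r=\frac\rho L .$$
We set $\alpha=r/\gamma=\Theta(\lambda^{-4})$. Note that $\lambda\ge4$ and $m\le\Lambda\le\eta e^\lambda\le e^\lambda/10$.

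### 3.1 Random assignments for a fixed partition

The relaxation of [1] is
$$Q=\{x\in\mathbb R_{\ge0}^V:\ x(V_i)=1\text{ for all } i,\quad x(B(v,\gamma/2))\le1\text{ for all } v\}.$$
It contains the indicator vector of every $\gamma$-diverse transversal. We fix $x\in Q$ until Section 3.5.

A partition $P$ of $V$ into clusters is *admissible* if every cluster lies in some ball $B(v,\gamma/2)$. An *assignment* of $P$ is a transversal with at most one point in each cluster. Every $\gamma$-diverse transversal is an assignment of every admissible partition.

View each point as an edge between its color and its cluster. Assignments are then the matchings that cover all colors. For admissible $P$ every cluster has $x(C)\le1$, so $x$ lies in their convex hull. Let $\mu_P$ be the maximum-entropy distribution on assignments with marginals $x$, and let $h(P)$ be its entropy.

For $\theta\in\mathbb R^V$, let $Z_P(\theta)=\sum_S e^{\theta(S)}$, summed over assignments, and let $\mu_{P,\theta}(S)=e^{\theta(S)}/Z_P(\theta)$. Every distribution $\nu$ on assignments with marginals $y$ satisfies
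$$\ln Z_P(\theta)-\langle\theta,y\rangle-H(\nu)=\mathrm{KL}(\nu\,\|\,\mu_{P,\theta})\ge0. \tag{1}$$
By convex duality, $h(P)=\inf_\theta\,(\ln Z_P(\theta)-\langle\theta,x\rangle)$. Along a minimizing sequence, (1) and Pinsker's inequality give $\mu_{P,\theta}\to\mu_P$.

The first lemma collects known results.

**Lemma 1.** *Let $P$ be admissible.*

*(a) For $S\sim\mu_P$, the variables $|S\cap C|$, $C\in P$, are negatively associated. The sum of any subfamily is distributed as a sum of independent Bernoulli variables.*

*(b) Let $0<\zeta<1$. In time polynomial in the input size and $1/\zeta$, and with any prescribed inverse-polynomial failure probability, we can find*

- *a vector $\theta$ with $\|\theta\|_2\le G=\mathrm{poly}(n,\log(1/\zeta))$ and $\ln Z_P(\theta)-\langle\theta,x\rangle\le h(P)+\zeta$,*
- *an estimate of $h(P)$ within $\zeta$, and*
- *a polynomial-time sampler within total variation distance $\zeta$ of $\mu_P$.*

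*Proof.* (a) Let $C(v)$ be the cluster of $v$. Under $\mu_{P,\theta}$, the generating polynomial of these variables is proportional to the multi-affine part of $\prod_i\sum_{v\in V_i}e^{\theta_v}z_{C(v)}$. This product is stable, and taking the multi-affine part preserves stability [8]. So does taking limits. The variables are thus strongly Rayleigh under $\mu_P$, which implies both claims [6].

(b) The polytope of assignments is described by constraints with coefficients in $\{0,\pm1\}$. For such polytopes, Straszak and Vishnoi [20, Theorem 4.1] show that for every $x$ in the polytope, a vector of norm $\mathrm{poly}(n,\log(1/\zeta))$ comes within $\zeta^2/4$ of the infimum above.

Next, $(|P|-m)!\,Z_P(\theta)$ is the permanent of the square matrix with entries $\sum_{v\in V_i\cap C}e^{\theta_v}$ in rows $i\le m$ and ones elsewhere. By [10], we can approximate $Z_P(\theta)$ and sample $\mu_{P,\theta}$ to any inverse-polynomial accuracy. The gradient of the convex objective is the marginal vector of $\mu_{P,\theta}$ minus $x$. It is bounded and can be estimated by sampling. Projected gradient descent therefore finds $\theta$ within $\zeta^2/2$ of the infimum. By (1) and Pinsker's inequality, $\mu_{P,\theta}$ is then within $\zeta/2$ of $\mu_P$. ∎

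For distinct clusters, let $M(C,C')$ be the probability that $S\sim\mu_P$ meets both. Put $M(C,C)=0$. The usual exchange along an alternating path gives a triangle inequality.

**Lemma 2.** *Any three clusters of an admissible partition satisfy*
$$M(C_1,C_2)\,x(C_3)\le M(C_1,C_3)\,x(C_2)+M(C_2,C_3)\,x(C_1).$$

*Proof.* The claim is immediate unless the clusters are distinct. By taking limits, it suffices to prove it for $\mu_{P,\theta}$ and its own marginals.

The left side is the probability that, of two independent assignments, $S$ meets $C_1$ and $C_2$ while $T$ meets $C_3$. We map each such pair to a pair $(S',T')$. If $T$ meets $C_1$, we change nothing. Otherwise $C_1$ is one end of a path in $S\triangle T$. Both matchings cover all colors, so the other end is a cluster $C$ that is met by $T$ only. We exchange $S$ and $T$ along this path.

If $C=C_3$, then $S'$ meets $C_2$ and $C_3$, and $T'$ meets $C_1$. In all other cases $S'$ meets $C_2$, and $T'$ meets $C_1$ and $C_3$. The map preserves the probability of the pair. It is also injective: an exchange took place exactly when $S'$ misses $C_1$, and it is undone along the path from $C_1$. ∎

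We next show that merging clusters lowers the entropy in proportion to the number of pairs that it forbids.

**Lemma 3.** *Let $P$ and $P'$ be admissible, with $P'$ obtained by merging clusters of $P$. Let $\pi(P,P')$ be the expected number of pairs of points of $S\sim\mu_P$ that share a cluster of $P'$. Then*
$$h(P')\le h(P)-\pi(P,P')/3 .$$

*Proof.* Let $\mathcal E$ be the event that $S$ is an assignment of $P'$. We have $Z_{P'}(\theta)=Z_P(\theta)\,\mu_{P,\theta}(\mathcal E)$. Apply (1) to $P'$ and $\mu_{P'}$, and let $\theta$ follow a minimizing sequence for $P$. This gives $h(P')\le h(P)+\ln\mu_P(\mathcal E)$.

For $C\in P'$ let $Y_C=|S\cap C|$. Negative association gives
$$\ln\mu_P(\mathcal E)\le\sum_{C\in P'}\ln\Pr[Y_C\le1]\le-\sum_{C\in P'}\Pr[Y_C\ge2].$$
Each $Y_C$ is distributed as a sum of independent Bernoulli variables with total mean $x(C)\le1$. Hence $\mathbb E\binom{Y_C}3\le\frac13\mathbb E\binom{Y_C}2$. Every integer $y\ge0$ satisfies $\mathbf 1[y\ge2]\ge\binom y2-2\binom y3$, so $\Pr[Y_C\ge2]\ge\frac13\mathbb E\binom{Y_C}2$. Summing over $C$ completes the proof. ∎

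### 3.2 Decomposing the space without deleting guards

Call a point $v$ *heavy* if
$$D\cdot x(B(v,2\rho))>x(B(v,R)),$$
and *light* otherwise. A light point has $x(B(v,2\rho))\le1/D$.

For $j=1,\dots,J$, let $W_j$ be the set of points at distance less than $2j\rho$ from a heavy point. Join two points of $W_j$ if their distance is less than $2\rho$. The partition $P_j$ consists of the connected components of this graph, together with a singleton for each point outside $W_j$. We call the latter points the *guards* of $P_j$. All guards are light, and $P_{j+1}$ is obtained by merging clusters of $P_j$.

**Proposition 1.** *Every cluster of $P_j$ has diameter less than $R/2$. In particular, $P_j$ is admissible.*

*Proof.* Let $\sigma=5J\rho$, so that $R=4D\sigma$. Take $u,w$ in one component, and replace each point of a path between them by a nearest heavy point. We get heavy points $c_0,\dots,c_t$ with consecutive distances below $(4J+2)\rho\le\sigma$. Also, $d(u,c_0)$ and $d(w,c_t)$ are below $\sigma/2$.

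Suppose that $d(c_0,c_t)\ge2\sigma(D-1)$. For $i=0,\dots,D-1$, let $z_i$ be the first point of the sequence at distance at least $2\sigma i$ from $c_0$. Then $d(c_0,z_i)<2\sigma i+\sigma$. Any two of these points are more than $\sigma\ge4\rho$ and less than $R-2\sigma$ apart. The $D$ balls $B(z_i,2\rho)$ are therefore disjoint, and all of them lie in every ball $B(z_i,R)$. The center of the ball with the least mass is then light, a contradiction.

Thus $d(u,w)<2\sigma(D-1)+\sigma<R/2$. ∎

Call two distinct points *close* if their distance is less than $\rho$. Let $\kappa_j$ be the expected number of close pairs in $S\sim\mu_{P_j}$. Write $h_j=h(P_j)$, and define the *score*
$$s_j=h_j-3\lambda\kappa_j .$$

### 3.3 Repairing close pairs

We show that, up to $\eta$, every score is attained by the entropy of a lottery over $r$-diverse transversals. Algorithm 1 pools $L$ random assignments and splits the pool into $L$ new transversals.

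> **Algorithm 1: Repair$(x,j)$**
>
> 1. Draw $S_1,\dots,S_L$ independently from $\mu_{P_j}$. For every $v\in S_a$, place a *token* with *index* $a$ at $v$.
> 2. Join tokens at distance less than $r$. If a connected component has more than $L$ tokens, fail.
> 3. Form a bipartite multigraph in which every token is an edge between its color and its component.
> 4. Whenever several edges at a component have the same index, detach all but one. Each detached edge gets a new private endpoint in place of the component.
> 5. For each detached edge $e$ in turn, with color $i$, current index $a$ and component $C$:
>    - Choose an index $b$ that is missing at $C$.
>    - If $b\ne a$, swap $a$ and $b$ along the maximal path with indices $a,b,a,\dots$ that starts at the private endpoint of $e$.
>    - Reattach $e$ to $C$, and append $(i,a,b)$ to the *record*.
> 6. Let $S'_a$ be the set of points whose tokens now have index $a$. Return $S'_a$ for a uniformly random $a$.

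**Proposition 2.** *Repair fails with probability at most $\beta=(\eta/\Lambda)^2$.*

*Proof.* If it fails, there is a connected set of $L+1$ tokens. As $Lr=\rho$, these lie in a ball $B(v,\rho)$. Any two points of this ball are less than $2\rho$ apart.

If the ball contained a heavy point, it would lie in a single cluster, and a cluster holds at most $L$ tokens. So all its points are light. Those in $W_j$ lie in one cluster, and hence their tokens have distinct indices.

Put $t=L/2$. It follows that there is a token at a light point $w$, and $t$ further tokens in $B(w,2\rho)$, such that these $t+1$ tokens either all lie at guards or all have distinct indices. A fixed set of tokens of either kind appears with probability at most the product of their marginals. This uses independence between the samples and Lemma 1(a) within a sample. The failure probability is therefore at most
$$\sum_{w\text{ light}}Lx_w\,\frac{(L\,x(B(w,2\rho)))^t}{t!}\le Lm\left(\frac{2e}D\right)^{t}\le 4\lambda m\,e^{-4\lambda}\le e^{-2\lambda}\le\beta,$$
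where we used $D\ge2e^3$. ∎

**Proposition 3.** *Conditioned on not failing, Repair returns an $r$-diverse transversal with entropy at least $s_j-\eta$. In particular, $s_j\le\ln N(r)+\eta$.*

*Proof.* After step 4, the edges at every vertex have distinct indices. We check that step 5 keeps this property. An index $b$ exists, because $C$ has at most $L$ tokens and $e$ is detached. The swapped path is a whole component of the subgraph with indices $a$ and $b$. After its start, it enters the side of the components only through edges of index $b$, so it avoids $C$. After the swap, $e$ has index $b$ and $b$ is still missing at $C$.

Every color has $L$ edges, so every $S'_a$ is a transversal. It has at most one point per component, so it is $r$-diverse.

Let $X=(S_1,\dots,S_L)$ and $X'=(S'_1,\dots,S'_L)$. On failure, let $X'=(\bot,\dots,\bot)$ and let the record be empty. On success, $X'$ and the record determine $X$. Indeed, tokens never change position, so $X'$ determines the final multigraph. We then read the record backwards. To undo $(i,a,b)$, we detach the edge of index $b$ at color $i$, and swap $a$ and $b$ along the maximal alternating path from its private endpoint.

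Let $Y$ be the length of the record. On success every component has diameter below $\rho$, so $Y$ is at most the total number of close pairs within the individual samples. Thus $\mathbb EY\le L\kappa_j$.

An entry of the record has at most $mL^2\le e^{2\lambda}$ possible values. Give each record of length $y$ the weight $e^{-3\lambda y}$. These weights sum to at most $1/(1-e^{-\lambda})\le e^\eta$. By Gibbs' inequality, the record has entropy at most $3\lambda\,\mathbb EY+\eta$. Using the trivial bound $L\Lambda$ on the entropy of $X$ given failure, we get
$$Lh_j=H(X)\le H(X')+3\lambda L\kappa_j+\eta+\beta L\Lambda .$$

Let $O$ be the output, with $O=\bot$ on failure. Concavity and subadditivity of entropy give $H(O)\ge H(X')/L$. The failure indicator has entropy at most $2\sqrt\beta$. Hence
$$H(O\mid\text{success})\ge H(O)-2\sqrt\beta\ge s_j-\frac\eta L-\frac{\eta^2}\Lambda-\frac{2\eta}\Lambda\ge s_j-\eta. \qquad∎$$

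### 3.4 Paying for the repair

We now find an admissible partition whose entropy is essentially no larger than the best score. Split $\kappa_j=\kappa'_j+\kappa''_j$. Here $\kappa'_j$ counts the close pairs with a point in $W_j$, and $\kappa''_j$ counts the close pairs of guards. The first kind is paid for by $P_J$.

**Proposition 4.** *There is $j<J$ such that $h_J\le h_j-6\lambda\kappa'_j+\eta$.*

*Proof.* A close pair with a point in $W_j$ lies in one cluster of $P_{j+1}$. Lemma 3 thus gives $\kappa'_j\le3(h_j-h_{j+1})$.

Let $g_j=h_j-h_J+\eta$. If the claim fails, then every $j<J$ has $18\lambda(g_j-g_{j+1})>g_j$. Since $J-1\ge18\lambda(\lambda+1)$, this implies
$$\eta=g_J<g_1\left(1-\frac1{18\lambda}\right)^{J-1}\le(\Lambda+\eta)\,e^{-\lambda-1}\le\eta,$$
a contradiction. ∎

For the second kind we use Lemma 2. Two guards that are often selected together must also often be selected together with the surrounding clusters, whose mass is at least $D$ times larger. We capture these more frequent pairs by a random merge.

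Scan the points in nonincreasing order of $x(B(v,R))$. Make a point a *center* if it is at distance at least $3R$ from all earlier centers. Every point $u$ then has a center $c(u)$ with
$$d(u,c(u))<3R\qquad\text{and}\qquad x(B(c(u),R))\ge x(B(u,R)).$$
For a center $c$, let $\mathcal A_c$ be the family of clusters of $P_j$ that meet $B(c,R)$. These families are disjoint by Proposition 1.

Let $E$ be the set of close pairs of guards with positive marginals. For every $\{u,v\}\in E$, fix one endpoint, say $u$, and put $c_{uv}=c_{vu}=c(u)$. Write $b_v=x(B(v,\rho))$.

> **Algorithm 2: Merge$(x,j)$**
>
> 1. Every guard $v$ independently picks at most one $u$ with $\{u,v\}\in E$, each with probability $x_u/(2b_v)$. If $v$ picks $u$, then $v$ *moves* and is given to the center $c_{uv}$.
> 2. For every center $c$, give to $c$ each cluster of $\mathcal A_c$ that does not move.
> 3. Merge the clusters given to the same center, keep the other clusters, and return the resulting partition.

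**Proposition 5.** *The output $P'$ of Merge is admissible, and $\mathbb E\,h(P')\le h_j-6\lambda\kappa''_j$.*

*Proof.* All points given to $c$ lie in $B(c,3R+\rho)\subseteq B(c,\gamma/2)$, so $P'$ is admissible.

Let $M$ refer to $P_j$, identify a guard with its singleton, and write $M_c(v)=\sum_{C\in\mathcal A_c}M(v,C)$. Take $\{u,v\}\in E$ with $c=c_{uv}=c(u)$. As $u$ is light,
$$\sum_{C\in\mathcal A_c}x(C)\ge x(B(u,R))\ge D\,x(B(u,2\rho))\ge D\max(b_u,b_v).$$
Apply Lemma 2 to $u$, $v$ and $C$, and sum over $C\in\mathcal A_c$. This gives
$$D\,M(u,v)\le\frac{x_v}{b_u}M_c(u)+\frac{x_u}{b_v}M_c(v).$$
Summing over $E$, we obtain
$$D\kappa''_j\le\sum_v\ \sum_{u:\{u,v\}\in E}\frac{x_u}{b_v}\,M_{c_{uv}}(v). \tag{2}$$

A cluster moves with probability at most $1/2$. So for $C\in\mathcal A_{c_{uv}}$ with $C\neq\{v\}$, the event "$v$ picks $u$ and $C$ does not move" has probability at least $x_u/(4b_v)$. This event merges $v$ with $C$. For a fixed unordered pair of clusters, these events are disjoint over the choice of the moving cluster and of $u$.

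Therefore $\mathbb E\,\pi(P_j,P')$ is at least a quarter of the right side of (2). By Lemma 3,
$$h_j-\mathbb E\,h(P')\ge D\kappa''_j/12=6\lambda\kappa''_j. \qquad∎$$

Let $\mathcal L(x)$ be the list consisting of $P_J$ and the outputs of $I$ independent runs of Merge$(x,j)$ for each $j$.

**Proposition 6.** *With probability at least $1-e^{-I\eta/(2\Lambda)}$,*
$$\min_{P\in\mathcal L(x)}h(P)\le\max_js_j+\eta .$$

*Proof.* Take $j$ from Proposition 4. Since $0\le h(P')\le\Lambda$, Markov's inequality shows that a run of Merge has $h(P')\le\mathbb E\,h(P')+\eta$ with probability at least $\eta/(2\Lambda)$. For such a run, Propositions 4 and 5 give
$$\frac{h_J+h(P')}2\le h_j-3\lambda(\kappa'_j+\kappa''_j)+\eta=s_j+\eta. \qquad∎$$

### 3.5 Combining the steps

We now show the dependence on $x$ in the notation. Suppose that $N(\gamma)>0$. Let $\nu$ be uniform on the $\gamma$-diverse transversals, and let $y\in Q$ be its marginal vector. Then $H(\nu)\le h(P,y)$ for every admissible $P$. Together with Propositions 3 and 6, this proves
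$$\ln N(\gamma)\ \le\ \sup_{x\in Q}\ \min_{P\text{ admissible}}h(P,x)\ \le\ \ln N(\alpha\gamma)+2\eta .$$

We do not know $y$, so Algorithm 3 searches for a good $x$ by gradient steps. It calls Lemma 1(b) with a sufficiently small inverse-polynomial $\zeta\le\eta$. With $G$ from that lemma, put $\delta=\eta/(2G^2)$ and $T=\lceil2mG^2/\eta^2\rceil$.

> **Algorithm 3: Tally**
>
> 1. If $Q$ is empty, return $0$.
> 2. For $\tau=1,\dots,T$:
>    - Let $x_\tau$ be the Euclidean projection of $-\delta\sum_{\tau'<\tau}\theta_{\tau'}$ onto $Q$.
>    - Apply Lemma 1(b) to every member of $\mathcal L(x_\tau)$. Let $P^\tau$ be the member with the least estimated entropy, and let $\theta_\tau$ be its vector.
>    - Estimate every $s_j(x_\tau)$ within $\eta$.
> 3. Let $(\tau,j)$ have the largest estimated score $\hat s$. Return $e^{\hat s}$, and the sampler that repeats Repair$(x_\tau,j)$ until it succeeds.

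**Proposition 7.** *Tally runs in polynomial time. With probability at least $3/4$,*
$$\ln N(\gamma)-6\eta\le\hat s\le\ln N(\alpha\gamma)+2\eta,$$
*and the sampler has polynomial expected running time and entropy at least $\ln N(\gamma)-9\eta$. If Tally returns $0$, then $N(\gamma)=0$.*

*Proof.* The last claim holds because $Q$ contains every $\gamma$-diverse transversal. Assume that $Q$ is nonempty.

The projections are convex quadratic programs. A transversal has fewer than $m^2$ close pairs, so polynomially many samples estimate $\kappa_j$ to the required accuracy. Take $I=\lceil(2\Lambda/\eta)\ln(8T)\rceil$. With probability at least $3/4$, Proposition 6 holds in every round and all other randomized subroutines succeed. Assume this from now on.

The upper bound on $\hat s$ follows from Proposition 3. For the lower bound we may assume $N(\gamma)>0$. Applying (1) to $\nu$ and $P^\tau$ gives
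$$\begin{aligned}\ln N(\gamma)&\le\ln Z_{P^\tau}(\theta_\tau)-\langle\theta_\tau,y\rangle\\&\le h(P^\tau,x_\tau)+\eta+\langle\theta_\tau,x_\tau-y\rangle\\&\le\max_js_j(x_\tau)+4\eta+\langle\theta_\tau,x_\tau-y\rangle .\end{aligned}$$
The last step loses $2\eta$ in the choice of $P^\tau$ and $\eta$ in Proposition 6.

The regret bound for gradient descent with lazy projections [18] holds for every sequence $\theta_1,\dots,\theta_T$. It states that
$$\sum_\tau\langle\theta_\tau,x_\tau-y\rangle\le\frac{\|y\|_2^2}{2\delta}+\delta\sum_\tau\|\theta_\tau\|_2^2\le\frac m{2\delta}+\delta TG^2\le T\eta .$$
So some score is at least $\ln N(\gamma)-5\eta$. Hence $\hat s\ge\ln N(\gamma)-6\eta$, and the chosen pair has true score at least $\ln N(\gamma)-7\eta$.

By Proposition 3, the sampler would have entropy at least $\ln N(\gamma)-8\eta$ if Repair used exact samples. With the samples of Lemma 1(b), a run still succeeds with probability at least $1/2$, and a successful output is still an $r$-diverse transversal. Its distribution changes by $\Delta=O(L\zeta)$ in total variation. The entropy then changes by at most $\Delta\Lambda+2\sqrt\Delta$, which is below $\eta$ for small enough inverse-polynomial $\zeta$. ∎

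**Narrow quotas.** It remains to reduce narrow quotas to transversals, so that all fair sets are counted almost equally often.

*Proof of Theorem 1.* We may assume $\sum_i\ell_i\le k\le\sum_iu_i$. Replace $d$ by $\min(d,\gamma)$, which does not change $N(\gamma')$ for any $\gamma'\le\gamma$. Let $F=\{i:u_i=\ell_i+1\}$, let $q=\sum_iu_i-k\le|F|$, and let $K=\lceil n/\eta\rceil$.

Replace color $i$ by $u_i$ new colors, each with its own copy of $V_i$. Copies of a point are at distance zero. Add $q$ dummy sites at distance $\gamma$ from each other and from all other points. For $i\in F$, give the last of its new colors $u_iK$ points at each dummy site. The new instance has at most $k+m$ colors and $\mathrm{poly}(n/\epsilon)$ points, so its ratio $\alpha$ is as claimed.

Let $0<\gamma'\le\gamma$. A $\gamma'$-diverse transversal of the new instance uses distinct points of $V$ and distinct dummy sites. It therefore projects to a $\gamma'$-diverse set $S\subseteq V$ that respects all color bounds and has size $k+t$ for some $0\le t\le q$.

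Conversely, any such $S$ has $u_i-1$ points in exactly $q-t$ colors, and $u_i$ points in the others. The number of $\gamma'$-diverse transversals that project to $S$ is thus
$$\frac{q!}{t!}\,K^{q-t}\prod_iu_i!=\frac{\Gamma}{t!\,K^t},\qquad\text{where}\quad\Gamma=q!\,K^q\prod_iu_i! .$$

At least $t$ colors in $F$ have $u_i$ points in $S$. Drop one point from each of $t$ such colors by a fixed rule. This defines a map $\phi$ from $\gamma'$-diverse transversals to $\gamma'$-diverse fair sets. Each such fair set has at least $\Gamma$ preimages, and at most
$$\sum_{t\ge0}n^t\,\frac{\Gamma}{t!\,K^t}\le e^\eta\,\Gamma .$$
The number of $\gamma'$-diverse transversals therefore lies between $\Gamma N(\gamma')$ and $e^\eta\Gamma N(\gamma')$.

Run Tally on the new instance, divide its estimate by $\Gamma$, and apply $\phi$ to its samples. By Proposition 7, the estimate lies between $e^{-6\eta}N(\gamma)$ and $e^{3\eta}N(\alpha\gamma)$. Applying $\phi$ lowers the entropy by at most $\ln\Gamma+\eta$. This leaves at least $\ln N(\gamma)-10\eta=\ln N(\gamma)-\epsilon$. ∎

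## 4 Conclusions

Under narrow quotas and a polylogarithmic relaxation of the separation, fair diverse sets in any metric can be counted up to a factor $e^\epsilon$ and sampled with an entropy loss of $\epsilon$. The result is theoretical: the constants and the degree of the polynomial are large, and we have not run experiments.

Three questions remain open. The first is whether $\alpha$ can be a constant. The second is whether the theorem holds for wider ranges $[\ell_i,u_i]$, which our reduction does not cover. The third is whether Shannon entropy can be strengthened to min-entropy, so that no single set is drawn with probability much above $1/N(\gamma)$.
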